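# Minimax Sample Complexity of Spherical Sliced Fused Gromov Wasserstein in Every Dimension and Concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spherical sliced fused Gromov Wasserstein (SSFG) compares distributions on $\mathbb R^d$ through projections drawn from an optimally located von Mises-Fisher law with concentration $\kappa$. Nguyen et al. stated that, for compact supports and the cost $|x-y|^r$ with integer $r$, the empirical measure converges in SSFG at rate $1/n$. We show that this fails for a two-point measure. We then determine the worst-case rate for every real $r>0$, up to constants independent of $n$, $d$ and $\kappa$, and prove that no estimator improves on it. For $r\ge1$ the rate is $n^{-1/2}$, with a prefactor that decreases with the dimension. For smaller $r$, optimizing the location has a price governed by the effective dimension $1+\kappa^2/(\kappa+d)$. This price appears below $r=1$ for the Wasserstein term. For the Gromov term it appears only below $r=1/2$, and it carries a sharp logarithmic correction.

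## 1 Introduction

Sliced fused Gromov Wasserstein (SFG) was proposed in [2] as a regularizer for autoencoders. Nguyen, Nguyen, Ho, Pham and Bui [1] replaced its uniform slicing law by the most discriminative von Mises-Fisher (vMF) law. The resulting discrepancy, SSFG, equals SFG at $\kappa=0$ and max-SFG at $\kappa=\infty$. Its statistical justification is [1, Theorem 3], which asserts that $\mathbb E\,\mathrm{SSFG}(\mu_n,\mu)\le c/n$, with $c$ depending only on $r$ and the diameter of the support. The argument uses a $1/n$ bound for the squared Wasserstein distance on the line, which fails for disconnected supports [3].

The closest valid results concern the two endpoints. Boedihardjo [4] proved that the expected max-sliced 1-Wasserstein error on a set of diameter $D$ is at most $CD/\sqrt n$ in any dimension. This settles $\kappa=\infty$, $r\ge1$, and gives dimension-free upper bounds that ignore $\kappa$. Other max-sliced bounds are in [5, 6]. At $\kappa=0$, the Wasserstein term can be bounded slice by slice using [7], and minimax results for convex costs are in [8, 9, 10].

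Between the endpoints, Ohana et al. [11] give PAC-Bayesian bounds for learned slicing laws when $r\ge1$, with a divergence term that grows with $\kappa$. Rates for unsliced Gromov Wasserstein are known in fixed dimension for $r\ge1$ [12, 13]. To our knowledge, the sharp dependence on $\kappa$ was not known for any $r$. For $r<1$, the sharp dependence on $d$ was not known even at $\kappa=\infty$.

**Our contributions.**

**1.** We disprove the $1/n$ bound and find the correct rate jointly in $n$, $d$ and $\kappa$, for all real $r>0$. The lower bound applies to every estimator.

**2.** We locate the exponents at which a curse of dimensionality begins: $r=1$ for the Wasserstein term and $r=1/2$ for the Gromov term. Below $1/2$, the randomness of the slices reduces the effective dimension of the Gromov term by exactly a logarithmic factor.

**3.** We dominate vMF slicing by Gaussian slicing, with a constant free of $d$ and $\kappa$. We also carry the rates over to power spherical slicing.

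**Organization.** Section 2 recalls the definitions, Section 3 states the results, and Section 4 concludes. Appendix A contains the proofs.

**Notation.** Throughout, $d\ge2$. The class $\mathcal P_D$ consists of the probability measures on $\mathbb R^d$ whose support has diameter at most $D$. The empirical measure of an i.i.d. sample $X_1,\dots,X_n\sim\mu$ is $\mu_n$. We write $\mu f=\int f\,d\mu$, and $z\sharp\mu$ for the law of $z^\top X_1$. The vector $g$ is standard Gaussian in $\mathbb R^d$ and independent of the sample. Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ depend only on $r$ and on any displayed subscript.

## 2 Background

### 2.1 Spherical sliced fused Gromov Wasserstein

Let $\pi$ be a coupling of two laws $\alpha,\alpha'$ on $\mathbb R$, and let $(S,T),(S',T')$ be independent with law $\pi$. Put
$$W(\pi)=\mathbb E|S-T|^r,\qquad G(\pi)=\mathbb E\big(|S-S'|^r-|T-T'|^r\big)^2,$$
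and $\mathcal T_r(\alpha,\alpha')=\min_\pi W(\pi)$.

**Definition 1** ([1]). For $\beta\in[0,1]$ and $\kappa\in[0,\infty]$,
$$\mathrm{SSFG}(\mu,\nu;\beta,\kappa)=\max_{\epsilon\in\mathbb S^{d-1}}\mathbb E_{\theta\sim\mathrm{vMF}(\epsilon,\kappa)}\ \min_{\pi\in\Pi(\theta\sharp\mu,\theta\sharp\nu)}\big\{(1-\beta)W(\pi)+\beta G(\pi)\big\}.$$

SSFG satisfies the triangle inequality up to the factor $\max\{2,2^{r-1}\}$ [1, Theorem 1]. That proof works slice by slice, so it also covers $\kappa\in\{0,\infty\}$.

### 2.2 Von Mises-Fisher distribution

With respect to the uniform law, $\mathrm{vMF}(\epsilon,\kappa)$ has density $p_\kappa(\theta)=\exp(\kappa\epsilon^\top\theta-\Lambda(\kappa))$. Its mean is $a\epsilon$, where $a=\Lambda'(\kappa)$. Define
$$\tau^2=\frac a\kappa,\qquad L=D\Big(\frac1{\sqrt d}+\frac{\kappa}{\kappa+d}\Big),\qquad N=1+\frac{\kappa^2}{\kappa+d}.$$
Endpoint values are limits. In particular, at $\kappa=\infty$ we have $\theta=\epsilon$, $a=1$, $\tau=0$ and $N=\infty$. The next lemma identifies $L$ as the length of a projected diameter.

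**Lemma 1.** (a) We have $\frac{\kappa}{\kappa+d}\le a\le\frac{2\kappa}{\kappa+d}$ and $\tau^2\le1/d$. For every unit vector $v$ and $t>0$,
$$\mathbb P\big(|v^\top(\theta-a\epsilon)|>t\big)\le2e^{-t^2/(2\tau^2)}.\tag{1}$$
(b) For every unit vector $v$ and $p>0$, $\max_\epsilon\mathbb E|D\,\theta^\top v|^p\ge c_pL^p$.

## 3 Sample complexity of spherical sliced fused Gromov Wasserstein

### 3.1 Rates for SSFG

We begin with a counterexample to [1, Theorem 3].

**Proposition 1.** Let $\mu=\frac34\delta_0+\frac14\delta_{Dv}$ with $|v|=1$. For all $r,\beta,\kappa$,
$$\liminf_{n\to\infty}\sqrt n\ \mathbb E\,\mathrm{SSFG}(\mu_n,\mu;\beta,\kappa)>0.$$

The comparison of SSFG with SFG in [1, Theorem 2] has constants that degenerate as $\kappa$ grows. We compare with a Gaussian law instead.

**Theorem 1.** For $\kappa<\infty$ there is $v_0\in[0,2]$ with the following property. If $p>0$ and $\Phi:\mathbb R^d\to[0,\infty)$ is measurable with $\Phi(tz)\ge\min\{1,t\}^p\Phi(z)$ for all $z$ and $t>0$, then for every $\epsilon$,
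$$\mathbb E_{\theta\sim\mathrm{vMF}(\epsilon,\kappa)}\Phi(D\theta/L)\le C_p\,\mathbb E\,\Phi\big(v_0\epsilon+g/\sqrt N\big).$$

To state the main result, let
$$\ell=\log\big(e+\min\{N,n/N\}\big),\qquad k_W=\min\{N,d,n\},\qquad k_G=\min\{N/\ell,d,n\},$$
$$\psi_r(n)=\begin{cases}n^{-1/2},&r>1/2,\\ n^{-1/2}\log(1+n),&r=1/2,\\ n^{-r},&r<1/2,\end{cases}$$
and
$$\mathsf R_W=L^r\Big(\psi_r(n)+\frac{k_W^{(1-r)_+/2}}{\sqrt n}\Big),\qquad \mathsf R_G=L^{2r}\,\frac{k_G^{(1-2r)_+/2}}{\sqrt n}.$$

**Theorem 2.** Let $r,D>0$, $\beta\in[0,1]$, $\kappa\in[0,\infty]$, $d\ge2$ and $n\ge1$. Put $\mathsf R=(1-\beta)\mathsf R_W+\beta\mathsf R_G$. Then
$$c\,\mathsf R\ \le\ \inf_{\hat\mu}\sup_{\mu\in\mathcal P_D}\mathbb E\,\mathrm{SSFG}(\hat\mu,\mu;\beta,\kappa)\ \le\ \sup_{\mu\in\mathcal P_D}\mathbb E\,\mathrm{SSFG}(\mu_n,\mu;\beta,\kappa)\ \le\ C\,\mathsf R,$$
where the infimum is over all estimators based on $n$ observations. The constants depend only on $r$, with one exception: if $r<1/2$ and $0<\beta<1$, then $C$ is multiplied by $1+\beta D^r/(1-\beta)$.

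Proposition 1 and Theorems 1 and 2 are proved in Appendices A.2–A.6.

**The exponents considered in [1].** For $r\ge1$ the rate is $\big((1-\beta)L^r+\beta L^{2r}\big)/\sqrt n$. The bound obtainable from [4] has $D$ in place of $L$, so it is not sharp when $d$ is large and $\kappa\ll d$.

**Role of the concentration.** For $\kappa\le\sqrt d$, SSFG has the rate of SFG. For $\sqrt d\le\kappa\le d$, we have $L\asymp D\kappa/d$ and $N\asymp\kappa^2/d$. For $\kappa\ge d$, the Wasserstein term has the rate of max-SFG. The Gromov term can saturate later. If $r<1/2$ and $n\ge d^2$, then
$$\mathsf R_G\asymp\frac{D^{2r}}{\sqrt n}\Big(\frac d{\log d}\Big)^{1/2-r}\ \text{ at }\kappa=d,\qquad \mathsf R_G\asymp\frac{D^{2r}}{\sqrt n}\,d^{1/2-r}\ \text{ at }\kappa=\infty.$$

**Curse of dimensionality.** For fixed $r,\beta,D$, the best rate that holds uniformly in $d$ and $\kappa$ is $n^{-\min\{r,1\}/2}$ if $\beta<1$, and $n^{-\min\{r,1/2\}}$ if $\beta=1$. A uniform $n^{-1/2}$ rate therefore holds exactly when $r\ge1$, or when $\beta=1$ and $r\ge1/2$.

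### 3.2 Extensions to variants of SSFG

The variant PSSFG of [1] uses the slicing density proportional to $(1+\epsilon^\top\theta)^\kappa$.

**Theorem 3.** For $\kappa<\infty$, Theorem 2 holds with PSSFG in place of SSFG.

The proof is in Appendix A.7. For the mixture variant of [1], with weights $\alpha_i$, the maximization separates over the components, so $\mathrm{MSSFG}=\sum_i\alpha_i\,\mathrm{SSFG}(\cdot,\cdot;\beta,\kappa_i)$. Its minimax and empirical risks thus lie between $c\max_i\alpha_i\mathsf R(\kappa_i)$ and $C\sum_i\alpha_i\mathsf R(\kappa_i)$, with the constants of Theorem 2. When the $\kappa_i$ are equal, it coincides with SSFG.

## 4 Conclusion

The empirical measure is minimax rate-optimal for SSFG in every dimension and at every concentration. Its risk is determined by the projected length $L$ and the effective dimensions $k_W$ and $k_G$. For $r<1/2$, our constants are not uniform as $\beta\uparrow1$, and that transition remains open. We have also not treated the estimation of $\mathrm{SSFG}(\mu,\nu)$ for $\mu\ne\nu$.

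# Supplement

## A Proofs

We use symmetrization, the contraction principle, bounded differences and Gaussian concentration in their standard forms [16, 17]. We also use the following results.

**(F1)** The Kolmogorov distance between a law on $\mathbb R$ and its empirical measure exceeds $t$ with probability at most $2e^{-2nt^2}$ [18]. The expected supremum of $|\mu_n-\mu|$ over half-spaces of $\mathbb R^d$ is at most $C\sqrt{d/n}$ [16].

**(F2)** For $0<r<1$ and a law $\alpha$ on $\mathbb R$, $\mathbb E\,\mathcal T_r(\alpha_n,\alpha)\le C(\int t^4d\alpha)^{r/4}\psi_r(n)$ [7, Theorem 1].

**(F3)** If a class of functions with values in $[0,b]$ has $L^2(\mu_n)$-entropy at most $h(t)$ at radius $t$, then for $0\le t_0\le b$ Dudley's bound gives
$$\mathbb E\sup_f|(\mu_n-\mu)f|\le Ct_0+Cn^{-1/2}\int_{t_0}^b\sqrt{1+h(t)}\,dt.$$
For $0<r\le1$, a ball of $r$-Hölder functions on a bounded interval has uniform entropy $O(t^{-1/r})$ [17].

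**(F4)** The expected supremum of a centered Gaussian process is comparable to Talagrand's functional $\gamma_2$ of its canonical metric, and $\gamma_2$ is at most a constant times the entropy integral [19]. For a product with the sum metric, $\gamma_2$ is at most three times the sum of its values on the factors [4, Lemma 2.1].

### A.1 Proof of Lemma 1

(a) Let $j_i$ be the positive zeros of the Bessel function $J_{d/2-1}$. The product formula [14, §15.41] gives $e^{\Lambda(y)}=\prod_i(1+y^2/j_i^2)$. Hence $s\mapsto\Lambda(\sqrt s)$ is concave, and its tangent at $\kappa^2$ gives
$$\Lambda(y)\le\Lambda(\kappa)+\tfrac12\tau^2(y^2-\kappa^2),\qquad y\ge0.\tag{2}$$
Concavity also gives $\tau^2\le\Lambda''(0)=1/d$, so $a\le\min\{1,\kappa/d\}\le2\kappa/(\kappa+d)$.

Taking $y=|\kappa\epsilon+v|$ in (2) yields $\mathbb Ee^{v^\top(\theta-a\epsilon)}\le e^{\tau^2|v|^2/2}$ for all $v\in\mathbb R^d$. This implies (1) and $\mathrm{Cov}(\theta)\preceq\tau^2I$. Therefore $1=\mathbb E|\theta|^2\le a^2+d\tau^2\le a+da/\kappa$, which is the lower bound on $a$.

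(b) By rotation, we may fix $\epsilon$ and maximize over $v$. Since $|\theta|=1$ and (1) holds,
$$\max_v\|\theta^\top v\|_{L^2}\ge\max\{d^{-1/2},a-C\tau\}\ge cL/D,\qquad \max_v\|\theta^\top v\|_{L^4}\le a+C\tau\le CL/D.$$
The Paley-Zygmund inequality completes the proof. ∎

### A.2 Proof of Proposition 1

Let $\pi$ couple $(1-q)\delta_0+q\delta_t$ with $(1-q')\delta_0+q'\delta_t$. Comparing the laws of $S$ and $T$, and then those of $|S-S'|$ and $|T-T'|$, gives
$$W(\pi)\ge|t|^r|q-q'|,\qquad G(\pi)\ge2|t|^{2r}\,|q(1-q)-q'(1-q')|.\tag{3}$$
The second comparison is Mémoli's distance-distribution bound [15]. Two-point examples are also used in [3, 4, 13].

Take $t=D\theta^\top v$, $q=1/4$ and $q'=\mu_n\{Dv\}$. The derivative of $q(1-q)$ at $1/4$ is nonzero, so the claim follows from Lemma 1(b), the central limit theorem and Fatou's lemma. ∎

### A.3 Proof of Theorem 1

Let $Z=b\epsilon+g$ and $R=|Z|$. By continuity, choose $b\ge0$ with $b\,\mathbb ER=\kappa$. We have $\mathbb ER\ge b$, $\mathbb ER^2=b^2+d$ and $\mathrm{Var}\,R\le1$. It follows that
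$$b^2\le\min\Big\{\kappa,\frac{\kappa^2}{d-1}\Big\}\le\frac{3\kappa^2}{\kappa+d},\qquad \kappa+d\le2(b^2+d).$$
In particular, $v_0:=b/\sqrt N\le2$.

Given $R$, the direction $Z/R$ has density $p_{bR}$. By (2), for every $\theta$,
$$\mathbb E\log p_{bR}(\theta)\ge\log p_\kappa(\theta)-\tfrac12\tau^2b^2\,\mathrm{Var}\,R\ge\log p_\kappa(\theta)-\tfrac12.$$

Next let $\bar R=R/\sqrt{b^2+d}$. Rotate $\epsilon$ to $(1,\dots,1)/\sqrt d$. The arithmetic-geometric mean inequality gives
$$\mathbb E\log\bar R\ge\mathbb E\log\frac{|b/\sqrt d+g_1|}{\sqrt{1+b^2/d}}\ge-C.$$
The last bound holds because the middle expression is continuous in $b/\sqrt d$ and tends to $0$ at infinity. Hence $\mathbb E\log\min\{1,\bar R\}\ge\mathbb E\log\bar R-\mathbb E\bar R\ge-C$.

Put $t=RL/(D\sqrt N)$. Since $(L/D)^2\ge N/(\kappa+d)$, we have $t\ge\bar R/\sqrt2$. Integrating against the uniform law on the sphere,
$$\mathbb E\,\Phi(Z/\sqrt N)\ge\int\Phi(D\theta/L)\ \mathbb E\big[\min\{1,t\}^p\,p_{bR}(\theta)\big]\,d\theta.$$
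By Jensen's inequality and the two logarithmic bounds above, the inner expectation is at least $c_p\,p_\kappa(\theta)$. ∎

### A.4 Proof of Theorem 2: upper bound

**Reduction.** Translate $\mu$ and divide by $D$. In this subsection and the next, $\mu$ is thus supported in the unit ball. Put $\sigma=N^{-1/2}$ and $\Delta=\mu_n-\mu$. For a function $Y(z)$ that depends on the sample, define the monotone, subadditive functional
$$\mathbf E^*[Y]=\mathbb E_X\sup_{|u|\le2}\mathbb E_g\,Y(u+\sigma g).$$
By Theorem 1 with $p=2r$, the expected SSFG error of the original measure is at most $C\,\mathbf E^*[\Phi]$, where
$$\Phi(z)=\min_{\pi\in\Pi(z\sharp\mu_n,z\sharp\mu)}\big\{(1-\beta)L^rW(\pi)+\beta L^{2r}G(\pi)\big\}.\tag{4}$$
This also holds at $\kappa=\infty$, where $\sigma=0$ and $D/L\le1$.

Define
$$F_z(t)=|\Delta\{x:z^\top x\le t\}|,\qquad K(z)=\sup_tF_z(t),\qquad V_p(z)=\int(1+|t|)^pF_z(t)\,dt.$$
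Under the monotone coupling of $S\sim z\sharp\mu_n$ and $T\sim z\sharp\mu$, we have $\mathbb P(S\wedge T\le t<S\vee T)=F_z(t)$. So, for locally absolutely continuous $h$,
$$\mathbb E|h(S)-h(T)|\le\int|h'(t)|F_z(t)\,dt.\tag{5}$$

The next lemma is a weighted version of Boedihardjo's bound, and its proof uses his product argument [4].

**Lemma 2.** For $p\ge0$, let $m_p(g)=\int(1+\sigma|g^\top x|)^{2p+4}d\mu(x)$. For each fixed $g$,
$$\mathbb E_X\sup_{|u|\le2}V_p(u+\sigma g)\le C_p\sqrt{m_p(g)/n}.$$
Moreover $\mathbb E\,m_p(g)\le C_p$, so $\mathbf E^*[V_p]\le C_p/\sqrt n$.

*Proof.* For $i\in\mathbb Z$, let $\mathcal F_i$ be the class of Lipschitz $f$ with $f(0)=0$ and $|f'|\le1_{[i,i+1]}$. Then
$$\int_i^{i+1}F_z(t)\,dt=\sup_{f\in\mathcal F_i}\Delta f(z^\top\cdot).$$
For $z=u+\sigma g$, the value $f(z^\top X_l)$ vanishes unless $l\in I:=\{l:\sigma|g^\top X_l|\ge|i|-3\}$.

After Gaussian symmetrization, and given the sample, the process indexed by $(f,u)$ has canonical metric at most
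$$\sqrt{|I|}\,\|f-\tilde f\|_\infty+\Big(\sum_{l\in I}\big((u-\tilde u)^\top X_l\big)^2\Big)^{1/2}.$$
The first factor has $\gamma_2\le C\sqrt{|I|}$ by the entropy integral. So does the second, since its Gaussian process is linear in $u$ with expected supremum at most $2\sqrt{|I|}$. By (F4) and Markov's inequality,
$$\mathbb E_X\sup_u\int_i^{i+1}F_z\le\frac Cn\sqrt{\mathbb E|I|}\le C_p(1+|i|)^{-p-2}\sqrt{m_p(g)/n}.$$
Multiply by $(2+|i|)^p$ and sum over $i$. The bound on $\mathbb E\,m_p$ follows from $\sigma|x|\le1$. ∎

We also need the PAC-Bayesian change of measure with Gaussian posteriors, as in [20]. PAC-Bayesian arguments were applied to slicing laws in [11].

**Lemma 3.** Let $N<\infty$ and $\gamma>0$. If $\mathbb E_Xe^{\gamma Y(z)}\le B$ for every $z$, then $\mathbf E^*[Y]\le(2N+\log B)/\gamma$.

*Proof.* The relative entropy of the law of $u+\sigma g$ with respect to that of $\sigma g$ is at most $2N$. The Donsker-Varadhan inequality gives
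$$\gamma\,\mathbb E_gY(u+\sigma g)\le2N+\log\mathbb E_ge^{\gamma Y(\sigma g)}.$$
Take the supremum over $u$, then $\mathbb E_X$, and apply Jensen's inequality. ∎

By (F1), $\mathbb E_Xe^{nK^2}\le3$. Lemma 3, the half-space bound and $K\le1$ now give
$$\mathbf E^*[K^2]\le4N/n,\qquad \mathbf E^*[K]\le C\sqrt{k_W/n}.\tag{6}$$

**The case $r\ge1$.** Use the monotone coupling. On at least a third of the segment between $S$ and $T$, we have $|t|\ge\frac12\max\{|S|,|T|\}$. Hence, for $p\ge0$,
$$\mathbb E\,|S-T|(1+|S|+|T|)^p\le C_pV_p.$$
In particular, $W\le CV_{r-1}$. For $x=|S-S'|$ and $y=|T-T'|$,
$$(x^r-y^r)^2\le|x^{2r}-y^{2r}|\le C|x-y|^{2r}+C|x-y|\,y^{2r-1}.$$
Since $|x-y|\le|S-T|+|S'-T'|$ and $y\le(1+|T|)(1+|T'|)$, we get
$$G\le CV_{2r-1}\,\mathbb E(1+|T|)^{2r-1}\le CV_{2r-1}\sqrt{m_{2r-1}(g)}.$$
Lemma 2 bounds both $\mathbf E^*[W]$ and $\mathbf E^*[G]$ by $C/\sqrt n$, as required.

**The case $r<1$.** The monotone coupling is no longer optimal for $W$, and (4) needs a single coupling for both terms. For $\delta>0$, let
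$$\mathcal H_\delta=\{f:\ 0\le f\le\delta^r,\ |f(s)-f(t)|\le4|s-t|^r\}.$$

**Lemma 4.** (a) If $|f(s)-f(t)|\le|s-t|^r+\delta^{r-1}|s-t|$ for all $s,t$, then $f=f_1+f_2$, where $f_1\in\mathcal H_\delta$ and $f_2$ is $2\delta^{r-1}$-Lipschitz.

(b) Any two compactly supported laws on $\mathbb R$ have a coupling with $\mathbb E|S-T|^r\le6\mathcal T_r$ and $\mathbb E|S-T|\le6\mathcal T_1$.

*Proof.* (a) Let $f_2(t)=\inf_s\{f(s)+2\delta^{r-1}|s-t|\}$. Then $0\le f-f_2\le\sup_{y\ge0}(y^r-\delta^{r-1}y)\le\delta^r$. Over a distance $y\le\delta$, the function $f_1=f-f_2$ changes by at most $y^r+3\delta^{r-1}y\le4y^r$. Over a larger distance, it changes by at most $\delta^r\le y^r$.

(b) If the laws differ, choose $\delta$ with $\delta^{r-1}\mathcal T_1=\mathcal T_r$. By (a) and Kantorovich-Rubinstein duality, the optimal cost for the metric $|s-t|^r+\delta^{r-1}|s-t|$ is at most $4\mathcal T_r+2\delta^{r-1}\mathcal T_1=6\mathcal T_r$. An optimal coupling has both properties. ∎

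Let $\Psi(t)=t+t|t|$, so that $|\Psi(s)-\Psi(t)|\ge|s-t|+\frac12|s-t|^2$. Let $U(z)$ be the cost $\mathcal T_r$ between the $\Psi$-images of $z\sharp\mu_n$ and $z\sharp\mu$. The cost $\mathcal T_1$ between these images is at most $2V_1$.

Apply Lemma 4(b) to the images and pull the coupling back by $\Psi^{-1}$. Since $G\le4\mathbb E|S-T|^{2r}$, the resulting coupling satisfies
$$W\le CU,\qquad G\le CU,\qquad\text{and also }\ G\le CV_1\ \text{ if }r\ge1/2.\tag{7}$$

If $k_W=d$, then $\kappa\ge d-1$ and $L\asymp D$. Since SSFG is at most max-SFG, we may assume $\kappa=\infty$ in this case. With this convention, we claim that
$$\mathbf E^*[U]\le C\big(\psi_r(n)+k_W^{(1-r)/2}n^{-1/2}\big).\tag{8}$$

*Suppose $k_W=n$.* Jensen's inequality gives $U\le(2V_1)^r$, and Lemma 2 gives $\mathbf E^*[U]\le Cn^{-r/2}$.

In the other two cases take $\delta=k_W^{-1/2}$. Duality and Lemma 4(a) give
$$U\le4\delta^{r-1}V_1+U_\delta,\qquad U_\delta(z):=\sup_{f\in\mathcal H_\delta}\Delta f(\Psi(z^\top\cdot))\le4U(z).$$
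Lemma 2 handles the term with $V_1$, so it remains to bound $U_\delta$.

*Suppose $k_W=N$.* By (F2) and Gaussian moment bounds, $\mathbf E^*[\mathbb E_XU_\delta]\le C\psi_r(n)$. Changing one observation changes $U_\delta$ by at most $\delta^r/n$, so
$$\mathbb E_X\exp\big(\gamma(U_\delta-\mathbb E_XU_\delta)\big)\le\exp\big(\gamma^2\delta^{2r}/(8n)\big).$$
Lemma 3 with $\gamma=\delta^{-r}\sqrt{Nn}$ gives $\mathbf E^*[U_\delta-\mathbb E_XU_\delta]\le3\delta^r\sqrt{N/n}$. This proves (8).

*Suppose $k_W=d$ and $\sigma=0$.* Now $|z|\le2$, and $\Psi$ is 5-Lipschitz on $[-2,2]$. Let $s_i^2$ be the eigenvalues of $\int xx^\top d\mu_n$, so $\sum_is_i^2\le1$. In $L^2(\mu_n)$, the functions $z^\top x$ form an ellipsoid with semiaxes $2s_i$. Its $\rho/2$-neighborhood lies in the ellipsoid with semiaxes $(8s_i^2+\rho^2/2)^{1/2}$. Comparing volumes, its covering number at radius $\rho$ is at most
$$\prod_i(2+32s_i^2/\rho^2)^{1/2}\le(2+32\delta^2/\rho^2)^{d/2}.$$
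A change of size $\rho$ in $z^\top x$ changes $f(\Psi(z^\top x))$ by at most $C\rho^r$ in $L^2(\mu_n)$. The class indexed by $(f,z)$ therefore has entropy at most
$$Ct^{-1/r}+Cd\log(2\delta^r/t),\qquad 0<t\le\delta^r.$$
Applying (F3) with $t_0=n^{-r}$ gives $\mathbf E^*[U_\delta]\le C\psi_r(n)+C\delta^r\sqrt{d/n}$. This completes the proof of (8).

For $1/2\le r<1$, the upper bound follows from (4), (7), (8) and Lemma 2. For $r<1/2$ we obtain $C(1-\beta+\beta L^r)\mathsf R_W$. Since $L\le2D$, this is the stated bound whenever $\beta<1$.

### A.5 Proof of Theorem 2: upper bound for $\beta=1$ and $r<1/2$

Use the monotone coupling. We must show that $\mathbf E^*[G]\le Ck_G^{1/2-r}/\sqrt n$. For $w\in\mathbb R$, put
$$\Gamma_w=\mathbb E\big(|S-w|^r-|T-w|^r\big)^2.$$
Adding and subtracting $|T-S'|^r$ in the definition of $G$ gives
$$G\le2\int\Gamma_w\,d(z\sharp\mu_n+z\sharp\mu)(w).\tag{9}$$
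By (5), for any $\delta>0$,
$$\Gamma_w\le\mathbb E\big||S-w|^{2r}-|T-w|^{2r}\big|\le2\delta^{2r}K+\delta^{2r-1}V_0.$$
Taking $\delta=k_W^{-1/2}$ and using (6) and Lemma 2, we get $\mathbf E^*[G]\le Ck_W^{1/2-r}/\sqrt n$.

Since $k_G=\min\{k_W,N/\ell\}$, it remains to prove the same bound with $N/\ell$ in place of $k_W$. We may assume that $M:=\min\{N,n/N\}$ exceeds a large absolute constant, since otherwise $\ell\asymp1$.

The idea is that monotone transport makes long jumps only across nearly empty slabs. If a slab stays nearly empty under Gaussian noise, then most points have a margin of order $\sqrt{\log M}$ from it.

Set
$$\eta=M^{-1/100},\qquad\lambda=\sqrt{\log(1/\eta)}\asymp\sqrt\ell,\qquad\zeta=\sqrt{N/n}\le M^{-1/2}.$$
Multiply $z$ by $\sqrt N$. For the rest of this subsection, $z=u+g$ with $|u|\le2\sqrt N$, and $\mathbf E^*$ refers to this model. Lemma 3 and (6) are unchanged, and $\mathbf E^*[V_0]\le C\zeta$. As $G$ is homogeneous of degree $2r$, our goal becomes
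$$\mathbf E^*[G]\le C\lambda^{2r-1}\zeta.\tag{10}$$

**Step 1: reduction to a penalized discrepancy.** Let $\varphi(y)=\min\{1,y_+\}$ and $\mathcal B=\eta\mathbb Z\cap[-N,N]$. Define
$$f_b(x)=\varphi\Big(\frac{z^\top x-b}\eta\Big),\qquad\chi_b=f_{b-\eta}-f_b,\qquad P_b=\min\{\mu\chi_b,\mu\chi_{b+\eta}\},$$
$$J(z)=\max_{b\in\mathcal B}\big(|\Delta f_b|-P_b\big)_+.$$
As a function of $z^\top x$, $\chi_b$ is the tent of height one on $[b-\eta,b+\eta]$. Upper level sets of $S$ and $T$ are nested under the monotone coupling, so
$$\mathbb P(T\le b-\eta,\ S\ge b+\eta)\le(\mu_nf_b-\mu f_{b-\eta})_+=(\Delta f_b-\mu\chi_b)_+,$$
$$\mathbb P(S\le b-\eta,\ T\ge b+\eta)\le(\mu f_b-\mu_nf_{b-\eta})_+=(-\Delta f_{b-\eta}-\mu\chi_b)_+.$$
Both are at most $J$ when $b,b-\eta\in\mathcal B$.

Let $Q(t)=\mathbb P(S\wedge T\le t<S\vee T,\ |S-T|\ge6\eta)$. On this event, the segment between $S$ and $T$ contains $[t-3\eta,t]$ or $[t,t+3\eta]$. Each of these contains an interval $[b-\eta,b+\eta]$ with $b\in\eta\mathbb Z$. Thus $Q(t)\le4J$ for $|t|\le N-1$, while $Q(t)\le K$ for all $t$.

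Write $|t-w|^r=h_1(t)+h_2(t)$, where $h_1(t)=\min\{|t-w|,\lambda\}^r$. The function $h_2$ is $r$-Hölder with constant one and is $\lambda^{r-1}$-Lipschitz. Hence
$$\mathbb E(h_2(S)-h_2(T))^2\le\lambda^{2r-1}\mathbb E|S-T|=\lambda^{2r-1}V_0.$$
For $h_1$, separate the cases $|S-T|<6\eta$ and $|S-T|\ge6\eta$, and use $\int|h_1'|=2\lambda^r$:
$$\mathbb E(h_1(S)-h_1(T))^2\le2(6\eta)^r\lambda^rK+2\lambda^{2r}\sup_{|t-w|\le\lambda}Q(t).$$
Here $\eta^r\lambda^r\le C\lambda^{2r-1}$, because $\eta=e^{-\lambda^2}$.

Let $q(z)=\mu\{|z^\top x|>N/2\}$. The set $\{|w|>N/2\}$ has mass at most $2q+2K$ in (9). Therefore
$$G\le C\lambda^{2r-1}(V_0+K)+C\lambda^{2r}\big(J+Kq+K^2\big).$$
Markov's inequality gives $\mathbb E_gq^2\le\mathbb E_gq\le20/N$. By Cauchy-Schwarz and (6), $\mathbf E^*[Kq+K^2]\le C\zeta M^{-1/2}\le C\zeta/\lambda$. So (10) will follow from
$$\mathbf E^*[J]\le C\zeta/\lambda.\tag{11}$$

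**Step 2: widening the ramps.** Write $x=x'+x''$, where $x'$ is the projection onto the top $\min\{d,\lceil\sqrt N\rceil\}$ eigenvectors of $\int xx^\top d\mu$. Decompose $u$ and $g$ in the same way. The trace of this matrix is at most one, so
$$\int(v^\top x'')^2d\mu\le|v|^2/\sqrt N\quad\text{for all }v.\tag{12}$$
Define
$$\varrho(x)=\max\{\eta,\lambda|x''|\},\qquad s_b(x)=\varphi\Big(\frac{z^\top x-b}{\varrho(x)}\Big),\qquad e_b=f_b-s_b.$$
Then $0\le e_b\le1$. Also $e_b(x)=0$ unless $\lambda|x''|>\eta$ and $0<z^\top x-b<\lambda|x''|$.

We claim that, for fixed $u,g',x$ and $\chi\in\{\chi_b,\chi_{b+\eta}\}$,
$$\mathbb E_{g''}e_b(x)\le\eta+\eta^{-14}\,\mathbb E_{g''}\chi(x).\tag{13}$$
We may assume $\lambda|x''|>\eta$. Write $z^\top x-b=y_0+|x''|\xi$ with $\xi$ standard normal.

If $|y_0|>3\lambda|x''|$, the left side of (13) is at most $\mathbb P(|\xi|>2\lambda)\le2\eta^2\le\eta$.

Otherwise, every point of $[-2\eta,2\eta]$ is within $5\lambda|x''|$ of $y_0$. Since $|x''|\le1$, the density of $z^\top x-b$ on this interval is at least $\eta^{25/2}/\sqrt{2\pi}$. The tent is at least $1/2$ on a subinterval of length $\eta$, so $\mathbb E_{g''}\chi(x)\ge\eta^{14}$ for small $\eta$. This proves (13).

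By (13), the function $g''\mapsto\mu(e_b-\eta^{-14}\chi)$ has mean at most $\eta$. Both $e_b$ and $\chi$ are $\eta^{-1}$-Lipschitz in $z^\top x$, so by (12) its Lipschitz constant is at most $2\eta^{-15}N^{-1/4}$. There are at most $6N/\eta$ such functions. Put
$$\Xi(z)=\max_{b\in\mathcal B}\big(\mu e_b-\eta^{-14}P_b\big)_+.$$
Gaussian concentration and $\eta\ge N^{-1/100}$ give
$$\mathbf E^*[\Xi]\le\eta+C\eta^{-15}N^{-1/4}\sqrt{\log N}\le C\eta.\tag{14}$$

**Step 3: absorbing the error in the penalty.** Let $\gamma=\zeta/\sqrt\eta$. Since $\zeta\le\eta^{50}$, we have $\gamma\eta^{-14}\le1$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives, for fixed $z$,
$$\mathbb E_X\exp\big(\pm\gamma n\,\Delta e_b-\gamma^2n\,\mu e_b\big)\le1.$$
Thus $Y=\max_{b\in\mathcal B}(|\Delta e_b|-\gamma\,\mu e_b)_+$ satisfies $\mathbb E_Xe^{\gamma nY}\le1+2|\mathcal B|$. By Lemma 3,
$$\mathbf E^*[Y]\le\frac{CN}{\gamma n}=C\zeta\sqrt\eta.$$
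For every $b\in\mathcal B$, we have $|\Delta e_b|\le Y+\gamma\,\mu e_b\le Y+\gamma\Xi+P_b$. Hence
$$J\le Y+\gamma\Xi+\max_{b\in\mathcal B}|\Delta s_b|.$$
By (14), the first two terms contribute at most $C\zeta\sqrt\eta\le C\zeta/\lambda$ to $\mathbf E^*[J]$.

**Step 4: the wide ramps.** Fix $g$. Cover the range of $u'$ by at most $(6\sqrt N/\eta)^{\lceil\sqrt N\rceil}$ balls of radius $\eta$. For a center $v$ and $|u'-v|\le\eta$,
$$s_b(x)=\varphi\Big(\frac{(v+g)^\top x-b}{\varrho(x)}+(u'-v)^\top\frac{x'}{\varrho(x)}+u''^\top\frac{x''}{\varrho(x)}\Big).$$
The first summand does not depend on $u$. Moreover, $|x'|/\varrho(x)\le1/\eta$ and $|x''|/\varrho(x)\le1/\lambda$. For fixed $(v,b)$, symmetrization and contraction therefore bound the expected supremum of $|\Delta s_b|$ over these $u$ by $Cn^{-1/2}(1+\sqrt N/\lambda)$.

Each such supremum has bounded differences $1/n$. The logarithm of the number of pairs $(v,b)$ is at most $C\sqrt N\log N$. Since $\lambda^2\le\log N$,
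$$\mathbb E_X\sup_u\max_{b\in\mathcal B}|\Delta s_b|\le\frac C{\sqrt n}\Big(1+\frac{\sqrt N}\lambda+N^{1/4}\sqrt{\log N}\Big)\le\frac{C\zeta}\lambda.$$
Averaging over $g$ proves (11), and with it the upper bound. ∎

### A.6 Proof of Theorem 2: lower bound

We use Assouad's method [21] in the following form.

**Lemma 5.** Let $I$ be finite and $\mu_\omega\in\mathcal P_D$ for $\omega\in\{\pm1\}^I$. Suppose that $\chi^2(\mu_\omega\|\mu_{\omega'})\le1/(4n)$ whenever $\omega,\omega'$ differ in one coordinate. Let $H(\omega,\omega')=\sum_iw_i1\{\omega_i\ne\omega_i'\}$, with nonnegative weights summing to one. If $\mathrm{SSFG}(\mu_\omega,\mu_{\omega'})\ge\Gamma$ whenever $H\ge1/8$, then the minimax risk is at least $c\Gamma$.

*Proof.* Draw $\omega$ uniformly, and let $\hat\omega$ minimize $\mathrm{SSFG}(\hat\mu,\mu_{\hat\omega})$. By Pinsker's inequality, neighboring sample laws are within $1/2$ in total variation. Each coordinate of $\hat\omega$ is thus wrong with probability at least $1/4$, so $\mathbb P(H(\hat\omega,\omega)\ge1/8)\ge1/8$. The weak triangle inequality gives $\mathrm{SSFG}(\mu_{\hat\omega},\mu_\omega)\le C\,\mathrm{SSFG}(\hat\mu,\mu_\omega)$. ∎

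SSFG is at least $1-\beta$ times its value at $\beta=0$, and at least $\beta$ times its value at $\beta=1$. It therefore suffices to obtain each term of $\mathsf R_W$ at $\beta=0$, and $\mathsf R_G$ at $\beta=1$.

**Two atoms.** Take $(1-q_\pm)\delta_0+q_\pm\delta_{Dv}$ with $|v|=1$ and $q_\pm=\frac14\pm\frac1{16\sqrt n}$. The $\chi^2$ condition holds. By (3) and Lemma 1(b), we obtain the lower bounds $cL^r/\sqrt n$ at $\beta=0$ and $cL^{2r}/\sqrt n$ at $\beta=1$.

**The term $L^r\psi_r(n)$ for $r\le1/2$.** Two atoms suffice for bounded $n$. For large $n$ we use a standard wavelet construction (compare [22]). Let $\phi_{jl}=2^{j/2}\phi(2^j\cdot-l)$ be orthonormal wavelets, with $\phi$ compactly supported, $C^1$ and of mean zero. Let $I$ index those with $1\le2^j\le n$ and support in $[0,1]$.

For a small constant $c_1$, the densities
$$1+c_1n^{-1/2}\sum_I\omega_{jl}\phi_{jl}$$
on $[0,1]$ take values in $[1/2,3/2]$ and satisfy the $\chi^2$ condition. The test function $f=\sum_I2^{-j(r+1/2)}(\omega_{jl}-\omega'_{jl})\phi_{jl}$ obeys
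$$|f(s)-f(t)|\le C\sum_j2^{-jr}\min\{1,2^j|s-t|\}\le C|s-t|^r.$$
Take weights proportional to $2^{-j(r+1/2)}$. Each sufficiently fine level contains at least $c2^j$ indices. Integrating $f$ against the difference of the two densities gives
$$\mathcal T_r\ge cHn^{-1/2}\sum_{1\le2^j\le n}2^{j(1/2-r)}\ge cH\psi_r(n).$$
Place these laws on a segment of length $D$, and apply Lemmas 1(b) and 5.

**The terms involving $k_W$ and $k_G$.** Let $k$ denote $k_W$ when $\beta=0$ and $r<1$, and $k_G$ when $\beta=1$ and $r<1/2$. Put $m=\lfloor c_0k\rfloor$, with $c_0$ a small absolute constant. If $m=0$, two atoms suffice. Otherwise $m\asymp k$, $2m\le d$, $m\le n$ and $N\ge2$. The last inequality and Lemma 1(a) give $a\kappa\ge N/2$ and $aD\asymp L$.

Choose $2m$ orthogonal vectors $x_{i,\pm}$ of length $D/2$. With $\rho=\frac14\sqrt{m/n}$, set
$$\mu_\omega=\frac12\delta_0+\frac1{4m}\sum_{i=1}^m\big[(1+\rho)\delta_{x_{i,\omega_i}}+(1-\rho)\delta_{x_{i,-\omega_i}}\big].$$
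Neighbors have $\chi^2\le4\rho^2/m=1/(4n)$. Use uniform weights, and fix $\omega,\omega'$ with $H\ge1/8$.

Choose $\epsilon$ proportional to $\sum_ix_{i,\omega_i}$, and put $\delta=aD/(2\sqrt m)$ and $y=N/m\ge1/c_0$. Write $\xi_x=(\theta-a\epsilon)^\top x$. Each atom $x=x_{i,\omega_i}$ projects to $\delta+\xi_x$, and every other atom projects to $\xi_x$. Since $\tau^2D^2/4=\delta^2m/(a\kappa)\le2\delta^2/y$, inequality (1) gives
$$\mathbb E|\xi_x|\le C\delta/\sqrt y\le\delta/4,\qquad\mathbb P(|\xi_x|>\delta/8)\le2e^{-y/256}.\tag{15}$$
At $\kappa=\infty$ all the $\xi_x$ vanish.

*Wasserstein term.* The function $f(t)=\min\{t_+,\delta\}$ is 1-Lipschitz and satisfies $|f(s)-f(t)|\le\delta^{1-r}|s-t|^r$. By (15),
$$\mathbb E_\theta\,\mathcal T_r(\theta\sharp\mu_\omega,\theta\sharp\mu_{\omega'})\ge\delta^{r-1}\,\mathbb E_\theta(\mu_\omega-\mu_{\omega'})f(\theta^\top\cdot)\ge\delta^{r-1}\cdot\frac{\rho H}2\cdot\frac\delta2.$$
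This is at least $cL^rk_W^{(1-r)/2}/\sqrt n$.

*Gromov term.* Let $B$ count the atoms with $|\xi_x|>\delta/8$. Since $B$ is an integer, Markov's inequality and (15) give
$$\mathbb P\Big(B>\frac{m\rho}{128}\Big)\le\frac{4me^{-y/256}}{\max\{1,m\rho/128\}}\le C\min\Big\{m,\frac nm\Big\}e^{-y/256}.$$
We have $\min\{m,n/m\}\le y\min\{N,n/N\}\le ye^\ell$. Also $\ell\le c_0y$, because $m\le c_0N/\ell$. For small $c_0$, the probability above is therefore at most $1/2$.

The atoms $x_{i,\omega_i}$ have total mass $q=(1+\rho)/4$ under $\mu_\omega$, and $q'=q-\rho H/2$ under $\mu_{\omega'}$. Hence
$$2q(1-q)-2q'(1-q')=\rho H(1-q-q')\ge\rho/32.$$
The atoms counted by $B$ have mass at most $B/(2m)$ under either law. So any coupling of $S\sim\theta\sharp\mu_\omega$ and $T\sim\theta\sharp\mu_{\omega'}$ satisfies
$$\mathbb P\big(|S-S'|\ge\tfrac34\delta\big)\ge2q(1-q)-\frac Bm,\qquad\mathbb P\big(|T-T'|>\tfrac14\delta\big)\le2q'(1-q')+\frac Bm.$$
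When $B\le m\rho/128$, the first event occurs without the second with probability at least $\rho/64$. Consequently,
$$\mathbb E_\theta\min_\pi G(\pi)\ge\frac\rho{128}\Big(\big(\tfrac34\big)^r-\big(\tfrac14\big)^r\Big)^2\delta^{2r}\ge cL^{2r}\frac{k_G^{1/2-r}}{\sqrt n}.$$
Lemma 5 completes the proof of Theorem 2. ∎

### A.7 Proof of Theorem 3

At $\kappa=0$ the two slicing laws agree. For $\kappa>0$, choose by continuity $\kappa'\in[\kappa/2,\kappa]$ with $\kappa'(1+a')=\kappa$, where $a'=\Lambda'(\kappa')$. Put
$$y=\frac{\epsilon^\top\theta-a'}{1+a'},\qquad h(y)=y-\log(1+y)\ge0.$$
The power spherical law has density $e^{-\kappa h(y)}/\mathbb Ee^{-\kappa h(y)}$ with respect to $\mathrm{vMF}(\epsilon,\kappa')$.

Under this vMF law, Appendix A.1 gives $\mathbb Ey^2\le a'/\kappa'\le\min\{1/2,2/\kappa\}$. With probability at least $1/3$, we therefore have $y^2\le\min\{3/4,3/\kappa\}$, and on this event $\kappa h(y)\le C\kappa y^2\le C$. Thus the density is bounded by an absolute constant.

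It follows that $\mathrm{PSSFG}(\cdot,\cdot;\beta,\kappa)\le C\,\mathrm{SSFG}(\cdot,\cdot;\beta,\kappa')$. The quantities $L,N,\ell$ at $\kappa$ and at $\kappa'$ are comparable, so the upper bound follows.

The density bound also shows that the power spherical law satisfies (1), with the parameters of $\kappa'$ and a larger absolute prefactor. Lemma 1(b) and Appendix A.6 use the slicing law only through this tail bound, rotation equivariance and the slicewise weak triangle inequality. They therefore apply after decreasing $c_0$, which gives the lower bound. ∎
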